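\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Fq}{\mathbb{F}_q}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The optimal form of the generalized Kung bound\\ for almost all parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
If the dual of a non-degenerate $[n,k]$ code over $\Fq$ has $r$-th Singleton defect $s$, then $s+2$ codewords suffice to cover all but $r-1$ coordinates, by a theorem of Johnsen, Shiromoto and Verdure. For all but finitely many triples $(q,k,s)$ with $1\le s\le k-2$, we determine the integers $r$ for which some code needs $s+2$ codewords: they form explicit short intervals around the positive multiples of $(q^{k-s-1}-1)/(q-1)$. For every other $r$ the bound drops to $s+1$, and this value is best possible when $r\ge 18(s+1)(k-s)$.
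\end{abstract}

\section{Introduction and main result}

Let $C$ be a non-degenerate $[n,k]$ code over $\Fq$. For $1\le i\le n$, write $\gamma_i$ for the least dimension of a subcode whose support has at least $i$ elements. Equivalently, $\gamma_i$ is the least number of codewords needed to cover $i$ coordinates. The number $\gamma_n$ is the critical exponent of Crapo and Rota~\cite{CR}.

For $1\le r\le n-k$, let $d_r^\perp$ be the smallest support size of an $r$-dimensional subcode of $C^\perp$ (see~\cite{W}), and let $s_r^\perp=k+r-d_r^\perp$ be the corresponding Singleton defect. Johnsen, Shiromoto and Verdure proved:

\begin{theorem}[\cite{JSV}]\label{jsv}
For $1\le r\le n-k$ we have $\gamma_{n+1-r}\le s_r^\perp+2$.
\end{theorem}

The case $r=1$ is Kung's bound~\cite{K}. In that case Britz and Shiromoto obtained the following improvement, and they conjectured that the hypothesis $d_1^\perp\ge3$ alone is enough.

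\begin{theorem}[\cite{BS}, Corollary 21]\label{bs}
Let $d_1^\perp\ge3$, and suppose that $q=2$, or $q$ is odd, or $d_1^\perp\le4$. Then $\gamma_n\le s_1^\perp+1$, unless $C$ is a simplex code or a binary even weight code of odd length.
\end{theorem}

For general $r$, the sharpness of Theorem~\ref{jsv} is studied in~\cite{JSV} through examples. Put $\mu_j=(q^j-1)/(q-1)$. The simplex code attains the bound with defect $s=k-1-a$ when $\mu_a-a<r\le\mu_a$, and the other examples of equality given there have defect $0$. Later work has carried Theorem~\ref{jsv} over to almost affine codes~\cite{JV}, and Kung's bound to additive codes~\cite{A}. Here we ask for the best bound that can be stated in the parameters of Theorem~\ref{jsv}, together with $q$ and $k$.

\begin{definition}
Let $\Gamma_q(k,r,s)$ be the largest value of $\gamma_{n+1-r}$ among all non-degenerate $[n,k]$ codes over $\Fq$, of any length $n\ge k+r$, with $s_r^\perp=s$.
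\end{definition}

Theorem~\ref{jsv} says that $\Gamma_q(k,r,s)\le s+2$. Equality turns out to be governed by the following set.

\begin{definition}\label{defR}
For $0\le s\le k-2$, put $a=k-1-s$ and
\[T=\sum_{j\ge1}\left\lfloor\frac{a-1}{q^j\mu_{s+1}}\right\rfloor,\qquad
R_q(k,s)=\{\lambda\mu_a+t\;:\;\lambda,t\in\mathbb Z,\ \lambda\ge1,\ -a-T<t\le T\}.\]
\end{definition}

\begin{theorem}[Main result]\label{main}
There is a finite set $\mathcal E$ of triples $(q,k,s)$, all satisfying $q<a^2$, such that the following holds for $1\le s\le k-2$ and $r\ge1$.
\begin{enumerate}
\item[\rm(i)] If $r\in R_q(k,s)$, then $\Gamma_q(k,r,s)=s+2$.
\item[\rm(ii)] If $r\ge18(s+1)(k-s)$, then $\Gamma_q(k,r,s)\ge s+1$.
\item[\rm(iii)] If $r\notin R_q(k,s)$ and $(q,k,s)\notin\mathcal E$, then $\Gamma_q(k,r,s)\le s+1$. For the triples in $\mathcal E$, this inequality holds whenever $r$ is at distance at least $a^2$ from every multiple of $\mu_a$.
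\end{enumerate}
\end{theorem}

\begin{corollary}\label{exact}
If $1\le s\le k-2$, $(q,k,s)\notin\mathcal E$ and $r\ge18(s+1)(k-s)$, then
\[\Gamma_q(k,r,s)=\begin{cases}s+2&\text{if }r\in R_q(k,s),\\ s+1&\text{otherwise.}\end{cases}\]
\end{corollary}

\begin{remark}
We have $T\le(a-1)/(q^{s+1}-1)$. For $s\ge1$, the set $R_q(k,s)$ therefore meets fewer than $2a$ of the $\mu_a$ residue classes modulo $\mu_a$. Outside $\mathcal E$, part (iii) extends the inequality of Theorem~\ref{bs} from $r=1$ to every $r\le\mu_a-a-T$, and by part (i) it fails at the next value of $r$. No assumption is made on the characteristic, and the codes may have repeated columns.
\end{remark}

\begin{remark}
When a code attains the value $s+2$, the support sizes of its $(s+1)$-dimensional subcodes lie among $a$ consecutive integers. Part (iii) is thus related to Bonisoli's theorem on constant weight codes~\cite{Bo}, and to the work on codes with two or three consecutive weights in~\cite{BDZZ,LRS}. In our situation the interval grows with the dimension. The main difficulty is that subtracting a repeated simplex code may leave points of negative multiplicity. We deal with these in Proposition~\ref{key}.
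\end{remark}

\section{Proof of the lower bounds}

In this section and the next we assume $1\le s\le k-2$, and we set $m=s+1$ and $V=\Fq^k$. Thus $m\ge2$ and $k=a+m$. A \emph{$j$-space} is a subspace of vector dimension $j$, and a \emph{point} is a $1$-space.

A \emph{signed multiset} is an integer-valued function $g$ on the points of $V$. For a subspace $X$, we write $g(X)$ for the sum of $g$ over the points of $X$. An integer $\lambda$ is identified with the constant function $\lambda$.

The columns of a generator matrix of $C$ define a multiset $f\ge0$ with $f(V)=n$ whose support spans $V$. Every such multiset comes from a non-degenerate code. The support sizes of the $(k-j)$-dimensional subcodes of $C$ are the numbers $n-f(U)$, where $U$ runs through the $j$-spaces. We use the following translation, which is implicit in~\cite{JSV}.

\begin{lemma}\label{dict}
Let $1\le r\le n-k$ and $1\le j\le k-1$. Then
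\begin{enumerate}
\item[\rm(a)] $s_r^\perp\le k-1-j$ if and only if $f(U)\le r+j-1$ for all $j$-spaces $U$;
\item[\rm(b)] $\gamma_{n+1-r}\ge k+1-j$ if and only if $f(U)\ge r$ for all $j$-spaces $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\cite{W}, $d_r^\perp$ is the least size of a set of columns of nullity at least $r$. A smallest such set has nullity exactly $r$. If $d_r^\perp\le r+j$, this set has rank at most $j$, and by adding independent columns we obtain $r+j$ columns in a $j$-space. Conversely, $r+j$ columns in a $j$-space have nullity at least $r$. This proves (a). Both conditions in (b) say that every $(k-j)$-dimensional subcode has support size at most $n-r$.
\end{proof}

\begin{definition}
For an integer $t$, a signed multiset $g$ is \emph{$t$-balanced} if $t\le g(U)\le t+a-1$ for every $a$-space $U$.
\end{definition}

Lemma~\ref{dict} with $j=a$, combined with Theorem~\ref{jsv}, gives:

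\begin{corollary}\label{bal}
Let $1\le r\le n-k$. We have $s_r^\perp=s$ and $\gamma_{n+1-r}=s+2$ if and only if $f$ is $r$-balanced.
\end{corollary}

For part (i) we add subspaces to a repeated simplex code or remove them from it, in the manner of Solomon and Stiffler~\cite{SS}.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Put $\delta=\lfloor(a-1)/\mu_m\rfloor$, so that $T=\sum_{j\ge1}\lfloor\delta/q^j\rfloor$. For each $t$ with $0\le t\le T$ there are integers $j_1,\ldots,j_p\ge0$ (with $p=0$ if $\delta=0$) such that
\[q^{j_1}+\cdots+q^{j_p}=\delta,\qquad \mu_{j_1}+\cdots+\mu_{j_p}=t.\]
Indeed, the base $q$ expansion of $\delta$ gives $t=T$. Replacing a power $q^j$, $j\ge1$, by $q$ copies of $q^{j-1}$ lowers the second sum by $\mu_j-q\mu_{j-1}=1$.

Since $m+j\le q^j\mu_m$, we have $\sum_i(m+j_i)\le\delta\mu_m<a$. Hence a fixed $a$-space $U_0$ contains a direct sum $W_1\oplus\cdots\oplus W_p$ with $\dim W_i=m+j_i$. Let $b$ be the indicator function of the points of $W_1\cup\cdots\cup W_p$. Every $a$-space $U$ meets $W_i$ in dimension at least $j_i$, so
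\[t\le b(U)\le b(V)=\sum_i(\mu_{j_i}+q^{j_i}\mu_m)=t+\delta\mu_m\le t+a-1.\]

Now let $\lambda\ge1$. The multiset $\lambda+b$ is $(\lambda\mu_a+t)$-balanced, the multiset $\lambda-b$ is $(\lambda\mu_a-a+1-t)$-balanced, and the constant $\lambda$ is $r$-balanced for $\lambda\mu_a-a<r\le\lambda\mu_a$. So for every $r\in R_q(k,s)$ we have an $r$-balanced $f\ge0$ which is positive outside $U_0$. Its support spans $V$, and $f(V)\ge f(U_0)+\mu_k-\mu_a\ge r+k$. Corollary~\ref{bal} completes the proof.
\end{proof}

Part (ii) follows from a standard random construction.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Put $L=r+a$ and $x=\frac12\ln q$. Give the points independent Poisson multiplicities with mean $Le^{-x}/\mu_a$. For an $a$-space $U$, the variable $f(U)$ is Poisson with mean $Le^{-x}$. For an $(a+1)$-space $W$, the variable $f(W)$ is Poisson with mean at least $Le^{x}$. Markov's inequality, applied to $e^{xf(U)}$ and $e^{-xf(W)}$, gives
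\[\Pr(f(U)\ge L)\le e^{-L(e^{-x}-1+x)},\qquad \Pr(f(W)\le L)\le e^{-L(e^{x}-1-x)}.\]
We have $e^x-1-x\ge e^{-x}-1+x\ge x/7$. The last inequality holds at $x=\frac12\ln2$, and hence for larger $x$ by convexity. So both probabilities are at most $q^{-L/14}$.

Let $Q=(a+1)(s+1)\ge4$. There are fewer than $4q^{j(k-j)}$ spaces of dimension $j$, so the number of spaces $U$ and $W$ together is less than
\[4q^{a(s+1)}+4q^{(a+1)s}\le2q^Q\le q^{Q+1}.\]
Since $L\ge18Q\ge14(Q+1)$, some $f$ satisfies $f(U)\le r+a-1$ for all $U$ and $f(W)\ge r+a+1$ for all $W$.

The support of $f$ spans $V$: if it lay in a hyperplane $H$, then any $W\not\subseteq H$ would have $f(W)=f(W\cap H)\le r+a-1$. The columns in any $W$ have nullity at least $r$, so $n\ge k+r$. Lemma~\ref{dict}, with $j=a$ and $j=a+1$, now gives $s_r^\perp=s$ and $\gamma_{n+1-r}\ge s+1$.
\end{proof}

\section{Proof of the improved upper bound}

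We first locate $r$ roughly, by the usual second moment computation for points and hyperplanes.

\begin{lemma}\label{var}
Let $1\le j\le k-1$, and let $g$ be a signed multiset with $t\le g(U)\le t+\Delta$ for all $j$-spaces $U$. Then $-\Delta^2-\Delta\le t-\lambda\mu_j\le\Delta^2$ for some integer $\lambda$.
\end{lemma}

\begin{proof}
Fix a $(j+1)$-space $W$. It has $v=\mu_{j+1}$ points $P$ and $v$ hyperplanes $U$. Let $\bar g=g(W)/v$, let $\lambda$ be an integer nearest to $\bar g$, and put $\varepsilon=|\bar g-\lambda|\le1/2$. Since $g$ is integer-valued,
\[\sum_P(g(P)-\bar g)^2=\sum_P(g(P)-\lambda)^2-v\varepsilon^2\ge v\varepsilon-v\varepsilon^2\ge v\varepsilon/2.\]
Each point lies in $\mu_j$ hyperplanes of $W$, and each pair of distinct points lies in $\mu_{j-1}$. So the mean of $g(U)$ is $\bar g\mu_j$, and
\[q^{j-1}\sum_P(g(P)-\bar g)^2=\sum_U(g(U)-\bar g\mu_j)^2\le v\Delta^2/4.\]
It follows that $\varepsilon\mu_j\le2\varepsilon q^{j-1}\le\Delta^2$. The lemma follows, since $t\le\bar g\mu_j\le t+\Delta$.
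\end{proof}

\begin{definition}
A $t$-balanced signed multiset $g$ is \emph{heavy} if $g(V)\ge t+a$.
\end{definition}

The number $T$ comes from the generalized Griesmer bound~\cite{HKLY}: if every $m$-dimensional subcode of an $[n,k]$ code has support size at least $d$, then
\[n\ge d+\sum_{j=1}^{k-m}\left\lceil\frac{d}{q^j\mu_m}\right\rceil.\]
We apply it to a complement, as Deng~\cite{D} does to obtain the generalized antiGriesmer bound.

\begin{lemma}\label{gries}
If $t>T$, then every $t$-balanced signed multiset is heavy.
\end{lemma}

\begin{proof}
Let $g$ be $t$-balanced, and suppose that $w=g(V)\le t+a-1$. For large $\lambda$, the multiset $\lambda-g$ defines a $[\lambda\mu_k-w,k]$ code. Its $m$-dimensional subcodes have support size at least $\lambda q^a\mu_m-(w-t)$. Hence
\[\lambda\mu_k-w\ge\lambda q^a\mu_m-w+t+\sum_{j=1}^a\left(\lambda q^{a-j}-\left\lfloor\frac{a-1}{q^j\mu_m}\right\rfloor\right)\ge\lambda\mu_k-w+t-T,\]
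and so $t\le T$.
\end{proof}

Our task is now to exclude heavy multisets. For a subspace $X$, the \emph{projection} $g_X$ is the signed multiset on $V/X$ that gives a point $X'/X$ the multiplicity $g(X')-g(X)$. The formula $g_X(X'/X)=g(X')-g(X)$ then holds for all subspaces $X'\supseteq X$.

A \emph{rising flag} from $Y$ to $X$ is a chain $Y=X_0\subset\cdots\subset X_p=X$ with $\dim X_i=\dim Y+i$, in which every \emph{step} $e_i=g(X_i)-g(X_{i-1})$ is positive. Its \emph{excess} is $z=\sum_i(e_i-1)\ge0$, so that
\begin{equation}\label{excess}
g(X)-\dim X=g(Y)-\dim Y+z.
\end{equation}
Rising flags take the place of the independent columns in the proof of Theorem~\ref{jsv}. The next lemma is also valid for $m=1$.

\begin{lemma}\label{flags}
Let $g$ be heavy and $t$-balanced, with $t\ge1$. Put $w=g(V)$ and $\theta=q^{-m}$.
\begin{enumerate}
\item[\rm(a)] If $\dim X=a-j$ with $j\ge0$, then $g(X)<w$ and
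\[g(X)+\frac{\mu_j}{\mu_{m+j}}(w-g(X))\le t+a-1.\]
\item[\rm(b)] From every subspace of dimension at most $a$ there is a rising flag to some $a$-space.
\item[\rm(c)] Every rising flag from $Y$ to $X$ satisfies
\[t\le g(Y)+\sum_i\lfloor\theta e_i\rfloor+\theta(w-g(X)).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left-hand side of the displayed inequality is the average of $g(U)$ over the $a$-spaces $U\supseteq X$. It is a convex combination of $g(X)$ and $w\ge t+a$, so $g(X)<w$.

(b) If $\dim X\le a$, then $g_X(V/X)>0$ by (a). So some point of $V/X$ has positive multiplicity. This gives one step, and we repeat.

(c) Let $Z\subseteq Z'$ be subspaces, and let $\varphi:Z\to\Fq^m$ be linear. A uniformly random linear extension of $\varphi$ to $Z'$ vanishes at a given point of $Z'$ outside $Z$ with probability $\theta$. So for some extension, the new points of the kernel have total multiplicity at most $\lfloor\theta(g(Z')-g(Z))\rfloor$.

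Start with the zero map on $Y$, and extend it in this way along the flag and then to $V$. For the resulting kernel $K$, the number $g(K)$ is at most the right-hand side of (c). Moreover $\dim K\ge a$, and averaging over the $a$-spaces in $K$ gives $g(K)\ge t\mu_{\dim K}/\mu_a\ge t$.
\end{proof}

Over large fields, Lemma~\ref{var} can be applied one dimension higher.

\begin{proposition}\label{largeq}
If $q\ge a^2$ and $1\le t\le(a-1)^2$, then there is no $t$-balanced signed multiset.
\end{proposition}

\begin{proof}
Suppose that $g$ is one. We have $a\ge2$ and $t+a\le q$. Let $W$ be any $(a+1)$-space. By averaging, $g(W)\ge t\mu_{a+1}/\mu_a>q\ge t+a$. So Lemma~\ref{flags}(b), applied inside $W$, gives an $(a-1)$-space $X\subset W$ with $g(X)\ge a-1$.

The average of $g$ over the hyperplanes of an $a$-space is less than $(t+a)/q\le1$. So $W$ also contains an $(a-1)$-space $X'$ with $g(X')\le0$.

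For any $(a-1)$-space $Z\subset W$ we have $g(W)=\sum_Ug(U)-q\,g(Z)$, where $U$ runs through the $q+1$ hyperplanes of $W$ containing $Z$. Taking $Z=X'$ and $Z=X$, we obtain
\[(q+1)t\le g(W)\le(q+1)t+a-1.\]
Since $a+1\le k-1$, Lemma~\ref{var} shows that $(q+1)t$ is at distance less than $q$ from a multiple of $\mu_{a+1}$. This is impossible, because $q<(q+1)t<q^2<\mu_{a+1}-q$.
\end{proof}

We come to the central step. We show that a heavy multiset becomes non-negative after projection from a small subspace. A sphere packing argument then produces more linear dependencies than a balanced multiset can have.

\begin{proposition}\label{key}
There is an absolute constant $M_0$ with the following property. If $1\le t\le a^2$ and $\min(a,q^mt)\ge M_0$, then no $t$-balanced signed multiset is heavy.
\end{proposition}

\begin{proof}
Suppose that $g$ is heavy and $t$-balanced. Put $w=g(V)$, $\theta=q^{-m}\le1/4$, and
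\[N=q^mt,\qquad M=\min(a,N),\qquad h=\lceil3\log_qM\rceil,\qquad J=\lfloor M^{1/4}\rfloor.\]
We have $t\le M^2$ and $1\le h\le3\log_2M+1$. So we can choose $M_0$, independently of all parameters, such that
\begin{equation}\label{size}
e^{-351}J\ge60h,\qquad a\ge J+6h,\qquad t+h\le M^3\le q^h.
\end{equation}
Since $\lfloor y/4\rfloor\le(y-1)/3$ for all integers $y\ge1$, Lemma~\ref{flags}(c) shows that a rising flag from $Y$ to $X$ with excess $z$ satisfies
\begin{equation}\label{low}
t\le g(Y)+z/3+\theta(w-g(X)).
\end{equation}
In the other direction, we claim that
\begin{equation}\label{up}
\theta(w-g(X))\le t+a-g(X)\qquad\text{if }\dim X=a-h\text{ and }g(X)\ge a-h.
\end{equation}
Indeed, put $D=t+a-1-g(X)$. Then $0<D\le q^h-1$ by Lemma~\ref{flags}(a) and~\eqref{size}. The same lemma gives
\[\theta(w-g(X))\le D\,\frac{\theta\mu_{m+h}}{\mu_h}\le D\,\frac{q^h}{q^h-1}\le D+1.\]

\emph{Step 1: bounds on $w$.} Take a rising flag from $\{0\}$ to an $(a-h)$-space $X$, with excess $z$. Then $g(X)=a-h+z$. By~\eqref{low} and~\eqref{up} we have $t\le z/3+t+h-z$, so $z\le3h/2$. Hence at least $a-3h$ steps of the flag are equal to $1$. These steps contribute nothing to the sum in Lemma~\ref{flags}(c), and therefore $t\le\theta(w-a+3h)$. Also,~\eqref{up} gives $\theta w\le t+a-(1-\theta)(a-h)$. We conclude that
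\begin{equation}\label{total}
w\ge N+a-3h,\qquad \theta w\le t+h+\theta a.
\end{equation}

\emph{Step 2: an upper bound for small subspaces.} Let $X$ be any subspace as in~\eqref{up}. By~\eqref{up} and~\eqref{total},
\[(1-\theta)g(X)\le t+a-\theta w\le(1-\theta)a+3\theta h.\]
As $3\theta\le1-\theta$, we get $g(X)\le a+h$, and this bound therefore holds for all $(a-h)$-spaces. Lemma~\ref{flags}(b) and~\eqref{excess} now give
\begin{equation}\label{thin}
g(X)\le\dim X+2h\qquad\text{whenever }\dim X\le a-h.
\end{equation}

\emph{Step 3: removing the negative multiplicities.} Choose $Y$ of largest dimension subject to $\dim Y\le a-h$ and $g(Y)\le-\dim Y$. (The zero space satisfies these conditions.) Put $u=-g(Y)\ge\dim Y$. Take a rising flag from $Y$ to an $(a-h)$-space $X$, with excess $z$. By~\eqref{thin} and~\eqref{excess},
\[0\le a+h-g(X)=2h+u+\dim Y-z\le2h+2u-z.\]
Using~\eqref{low} and the second inequality of~\eqref{total}, we find
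\[u\le\frac z3+h+\theta(a-g(X))\le\frac z3+h+\frac{2h+2u-z}{3}=\frac{5h+2u}{3}.\]
Hence $\dim Y\le u\le5h<a-h$. By the maximality of $Y$, no point of $V/Y$ has negative multiplicity. Thus $g_Y\ge0$, and consequently $g_X\ge0$ for every $X\supseteq Y$.

\emph{Step 4: short dependencies.} Put $H=\max(10,h)$. Let $X\supseteq Y$ have dimension $a-j$, where $60h\le j\le J$. We claim that some $X'\supseteq X$ satisfies
\begin{equation}\label{gain}
\dim X'\le\dim X+9j/H,\qquad g(X')-\dim X'\ge g(X)-\dim X+1.
\end{equation}
By~\eqref{total} and~\eqref{thin}, $g_X(V/X)\ge N+j-5h\ge N$. So there is a list of $N$ non-zero vectors of $V/X$ in which each point $P$ is represented at most $g_X(P)$ times. Put
\[\nu=\log_qN,\qquad l=\left\lfloor\frac{4j}{3\nu+4}\right\rfloor+3.\]
Since $\nu\ge m\ge2$ and $h\le3\nu+1$, we have $3\nu+4\ge H$. As $j\ge6H$, it follows that
\[2l\le8j/H+6\le9j/H\le j\le N^{1/4}.\]
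The number of words of weight $l$ in $\Fq^N$ is therefore
\[\binom Nl(q-1)^l\ge\left(\frac{qN}{2l}\right)^l\ge q^{l(3\nu+4)/4}>q^{j+(3\nu+4)/2}>q^{j+m}=|V/X|.\]
So two distinct such words give the same linear combination of our list. Their difference is a dependency among $p\le2l$ members of the list. Let $X'/X$ be the span of these members. Then $\dim X'\le\dim X+p-1$, and $g(X')\ge g(X)+p$ because $g_X\ge0$. This proves~\eqref{gain}.

\emph{Step 5: iteration.} Take a rising flag from $Y$ to an $(a-J)$-space $X$. By~\eqref{excess} and Step~3, $g(X)-\dim X\ge-10h$. Starting from $X$, apply Step~4 a total of $12h+1$ times. Each application replaces $j$ by an integer between $(1-9/H)j$ and $j$. Since $1-x\ge e^{-3x}$ for $0\le x\le9/10$, we have throughout
\[j\ge(1-9/H)^{13h}J\ge e^{-351}J\ge60h.\]
So all the applications are permitted. The final subspace $X^*$ has dimension at most $a-h$ and satisfies $g(X^*)\ge\dim X^*+2h+1$. This contradicts~\eqref{thin}.
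\end{proof}

One more estimate is needed for small $r$.

\begin{proposition}\label{short}
If $s_r^\perp=s$ and $\gamma_{n+1-r}\ge3$, then $n\le q^{7m}r$.
\end{proposition}

\begin{proof}
Put $\rho=n-k$. Fix $a-1$ independent columns. The $\mu_{m+1}$ spaces of dimension $a$ that contain them cover $V$, and by Lemma~\ref{dict}(a) each contains at most $r$ further columns. Hence $\rho\le r\mu_{m+1}\le2q^mr$.

Next fix $k$ independent columns, and map them to independent, uniformly random non-zero vectors of $\Fq^2$. Any other column lies in the kernel of the resulting linear map with probability at most $1/(q^2-1)$. By Lemma~\ref{dict}(b) with $j=k-2$, the kernel always contains at least $r$ columns. Hence $\rho\ge3r$. It follows that every $m$-dimensional subcode has support size at least
\begin{equation}\label{supp}
n-(r+a-1)=\rho-r+m+1\ge2\rho/3+m+1.
\end{equation}
In particular, a parity check matrix cannot have $m+1$ equal columns, so $n\le mq^\rho$. If $\rho<3m$, this gives $n\le q^{4m}$.

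Otherwise put $l=\lfloor\rho/(3m)\rfloor>\rho/(6m)$, and suppose that $n\ge mlq^{6m}$. Choose $m$ disjoint sets of $lq^{6m}$ coordinates. Each of them supports at least $q^{6ml}>q^\rho$ words of weight $l$, two of which have the same syndrome. So each set supports a non-zero codeword of weight at most $2l$. These $m$ codewords span an $m$-dimensional subcode of support size at most $2\rho/3$, contrary to~\eqref{supp}. Thus $n<mlq^{6m}\le\rho q^{6m}/3\le q^{7m}r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Suppose that some code has $s_r^\perp=s$ and $\gamma_{n+1-r}=s+2$. Its multiset $f$ is $r$-balanced, so by Lemma~\ref{var}
\[r=\lambda\mu_a+t,\qquad -a(a-1)\le t\le(a-1)^2,\]
for some integers $\lambda$ and $t$. This proves the second assertion of (iii).

Assume in addition that $r\notin R_q(k,s)$. We show that $q<a^2$ and that only finitely many triples $(q,k,s)$ are possible. First we find a heavy $\tau$-balanced signed multiset $g$ with $1\le\tau\le(a-1)^2$.

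If $t>T$, take $g=f-\lambda$ and $\tau=t$. If $t\le-a-T$, take $g=\lambda-f$ and $\tau=1-a-t$. In both cases $T<\tau\le(a-1)^2$, so $g$ is heavy by Lemma~\ref{gries}. Moreover $\tau\ge T+1>(a-1)/(q\mu_m)$, and hence $q^m\tau>(a-1)/2$.

If $-a-T<t\le T$, then $\lambda\le0$, because $r\notin R_q(k,s)$. Since $r\ge1$ and $T<\mu_a$, we have $\lambda=0$. Take $g=f$ and $\tau=r=t$. This multiset is heavy because $n\ge k+r$, and Proposition~\ref{short} gives $q^m\tau\ge a^{1/7}$.

In all cases Proposition~\ref{largeq} shows that $q<a^2$, and Proposition~\ref{key} shows that $a<\max(2M_0+1,M_0^7)$. This leaves finitely many pairs $(q,a)$.

It remains to bound $k$ for each pair. We use the Ramsey theorem of Graham, Leeb and Rothschild~\cite{GLR}: if $k$ is large enough in terms of $q$, $a$ and $c$, then every colouring of the points of $\Fq^k$ with $c$ colours is constant on some $a$-space. Colour each point $P$ by the residue of $f(P)$ modulo $\mu_a$. A monochromatic $a$-space $U$ has $\mu_a$ points, so $f(U)=\lambda'\mu_a$ for some integer $\lambda'$. Then $1\le r\le\lambda'\mu_a\le r+a-1$, which puts $r$ in $R_q(k,s)$. So no such $U$ exists, and $k$ is bounded in terms of $q$ and $a$.
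\end{proof}

\section{An analysis of the hypotheses of the main result}

We have $T>0$ exactly when $a>q\mu_{s+1}$. In that range the bound of Theorem~\ref{jsv} is attained for parameters at which no repeated simplex code attains it.

\begin{example}
Let $q=2$, $k=9$ and $s=1$. Then $a=7$, $\mu_a=127$ and $T=1$, so the first interval of $R_2(9,1)$ is $120\le r\le128$. Let $W$ be a $3$-space. The following codes have $s_r^\perp=1$ and $\gamma_{n+1-r}=3$ at the indicated values of $r$.

\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
columns & $n$ & $f(U)$ for $\dim U=7$ & $r$\\ \hline
all points outside $W$ & $504$ & $120,\ 124,\ 126$ & $120$\\ \hline
all points & $511$ & $127$ & $121,\ldots,127$\\ \hline
all points, those of $W$ twice & $518$ & $128,\ 130,\ 134$ & $128$\\ \hline
\end{tabular}
\end{center}

Whether or not $(2,9,1)$ belongs to $\mathcal E$, Theorem~\ref{main} gives $\Gamma_2(9,r,1)=2$ for every $r\ge288$ whose residue modulo $127$ lies between $49$ and $78$.
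\end{example}

\begin{remark}
Some lower bound on $r$ is necessary in Theorem~\ref{main}(ii). By Proposition~\ref{short}, $\Gamma_q(k,r,s)\le2$ whenever $r<q^{-7(s+1)}k$. So for fixed $q$ and fixed $s\ge2$, the threshold $18(s+1)(k-s)$ has the correct order of growth in $k$. Below the threshold and outside $\mathcal E$, Theorem~\ref{main} still decides whether $\Gamma_q(k,r,s)=s+2$, but it does not give the exact value when the answer is negative.
\end{remark}

\begin{remark}
The hypothesis $s\ge1$ cannot be removed from Theorem~\ref{main}(iii). For every even $k\ge4$, the binary $[k+1,k]$ even weight code has $s_1^\perp=0$ and $\gamma_n=2$ (see~\cite{BS}), although $1\notin R_2(k,0)$. We do not determine $\Gamma_q(k,r,0)$. The only other value excluded is $s=k-1$, where the inequality $\gamma_{n+1-r}\le k=s+1$ is trivial.
\end{remark}

\begin{remark}
The constant $M_0$ is very large, and the last step of the proof uses a Ramsey theorem, so our argument gives no practical bound on the set $\mathcal E$. We know of no triple with $s\ge1$ that has to be excluded, but we have not proved that $\mathcal E$ can be taken to be empty.
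\end{remark}

\end{document}
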